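\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{An asymptotic de la Garza theorem for first-order generalized linear models on ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression model with $k$ parameters exhibits the de la Garza phenomenon if every design is dominated, in the Loewner ordering, by a design with at most $k$ support points. The classical theory of this property concerns a single factor. We show that it reappears, in asymptotic form, when there are many factors.

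Consider a first-order generalized linear model with $q$ factors and $k=q+1$ parameters on an ellipsoid, at a fixed parameter value. For any link, every design can be replaced by one with $k+O(\log^2(1/\eps))$ support points whose information matrix is at least $1-\eps$ times the original one. The implied constant is absolute, and no smaller order is valid for all links and dimensions. If the efficiency function is log-concave, as in logit, probit and Poisson regression, then $k$ points suffice with $\eps=O(q^{-1}\log^2 q)$, uniformly in the parameter. In a logit model a loss of order $1/q$ is unavoidable. The shape of the region matters: on a cube, a Poisson model requires at least a constant times $q/\eps$ points for small fixed $\eps$ and large $q$.
\end{abstract}

\section{Introduction}\label{sec1}

The number of support points of a design is the number of settings that an experimenter has to prepare. It also determines the dimension of the search for an optimal design. In a model with $k$ parameters at least $k$ points are needed to estimate all parameters, whereas Carath\'eodory's theorem gives an upper bound of order $k^2$ (Pukelsheim, 1993, Chapter 8). For polynomial regression on an interval, de la Garza (1954) closed this gap: every design can be replaced, without loss of information, by a \emph{saturated} design, that is, one with at most $k$ points. A statement of this kind serves all optimality criteria at once. Yang and Stufken (2009, 2012), Yang (2010), Dette and Melas (2011) and Dette and Schorning (2013) established it for many nonlinear models with one factor. Their results are tied to Chebyshev systems, and hence to a single variable.

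Dette, Liu and Yue (2022) raised the question of a multi-factor counterpart. They approached it through the geometry of the induced design space and through conditional models, in which a function of the factors is held fixed. The explicit bounds in their preprint require that only finitely many regression vectors have the same length. This excludes, for instance, generalized linear models in three or more factors on a ball. For generalized linear models, Yang, Zhang and Huang (2011) found complete classes under the logit and probit links when one factor is unbounded. Radloff and Schwabe (2018a,b) determined locally $D$-optimal designs on a ball. These are saturated for Poisson regression, but not always for binary responses. Radloff and Schwabe (2023) computed highly $D$-efficient saturated designs for the logit model and noticed that the efficiency appears to grow with the dimension. They left open both a lower bound for this efficiency and the treatment of other criteria.

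If a relative loss $\eps$ in the Loewner ordering is tolerated, spectral sparsification reduces any design in any model to $O(k/\eps^2)$ points (Batson, Spielman and Srivastava, 2012; de Carli Silva, Harvey and Sato, 2016; Allen-Zhu et al., 2021). In these bounds accuracy is paid for by a growing multiple of $k$, so they do not lead to saturated designs.

We prove that for first-order generalized linear models on an ellipsoid, at a fixed parameter value, the price is additive and does not depend on the number $q$ of factors. For any link, a loss $\eps$ is achieved with $k+O(\log^2(1/\eps))$ points. The order of the second term cannot be improved uniformly over links and dimensions. If the efficiency function is log-concave, saturated designs lose only $O(q^{-1}\log^2q)$, and the logit model shows that this is sharp apart from the logarithm. For these models the saturated designs therefore form an asymptotically complete class. In particular we obtain an efficiency bound of the kind sought by Radloff and Schwabe, for every information function. Neither the design nor the criterion is assumed to have any symmetry. Our constants are large, so the results describe orders of magnitude and are not meant as numerical bounds for a few factors.

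Following Dette, Liu and Yue (2022), we condition on the linear predictor, although none of their theorems is needed. The conditional designs then matter only through their means and one pooled covariance matrix. A suitable choice of the means solves a Sylvester equation with a right-hand side of low rank. Such solutions are known to be compressible by rational approximation (Beckermann and Townsend, 2017), and this produces a rate of the type found by Newman (1964). To return from means to designs we use the rank-one decomposition of Sturm and Zhang (2003). The resulting designs consist of several simplices, as does the two-simplex construction of Radloff and Schwabe (2023).

Section \ref{sec2} gives the dimension-free bound, for a wider class of models, and shows that it is sharp. Section \ref{sec3} treats saturated designs. Section \ref{sec4} contains applications and the negative result for the cube. The proofs are collected in Section \ref{sec5}.

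\section{Optimal designs and a dimension-free bound}\label{sec2}

We write $|\cdot|$ for the Euclidean norm, $\B_n$ for the closed unit ball of $\R^n$, and NND($n$) for the nonnegative definite $n\times n$ matrices. Inequalities between symmetric matrices refer to the Loewner ordering. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

Suppose that an observation at $x\in\mathcal X$ has Fisher information $f(x)f^\top(x)$, where $f:\mathcal X\to\R^k$. In a nonlinear model $f$ depends on the parameter, which is held fixed throughout. A design $\xi$ is a probability measure on $\mathcal X$ with finite support, and its information matrix is
\[
M(\xi)=\int f(x)f^\top(x)\,\xi(dx).
\]
We call a design $\eta$ an \emph{$\eps$-substitute} for $\xi$ if
\begin{equation}\label{sub}
M(\eta)\ge(1-\eps)M(\xi).
\end{equation}
Information functions $\phi$ in the sense of Pukelsheim (1993, Chapter 5) are isotonic and positively homogeneous. Hence \eqref{sub} gives $\phi(M(\eta))\ge(1-\eps)\phi(M(\xi))$ for all of them simultaneously. The worst loss caused by a restriction to $m$ points is
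\[
\Delta(m)=\inf\{\eps\ge0:\text{ every design has an $\eps$-substitute with at most $m$ points}\}.
\]
It is unchanged by nonsingular linear transformations of $f$. The de la Garza phenomenon implies $\Delta(k)=0$.

We study models of the form
\begin{equation}\label{model}
f(u,z)=\begin{pmatrix}g(u)\\ \rho(u)z\end{pmatrix},\qquad (u,z)\in\mathcal U\times\B_n,\qquad k=p+n .
\end{equation}
Here $p,n\ge1$, the set $\mathcal U$ is arbitrary, and so are the functions $g:\mathcal U\to\R^p$ and $\rho:\mathcal U\to[0,\infty)$. Thus the conditional model given $u$ is of first order on a ball.

\begin{example}\label{ex1}
In a first-order generalized linear model with $q\ge2$ factors we have
\[
f(x)=\sqrt{\lambda_0(\theta_0+\theta^\top x)}\,(1,x^\top)^\top .
\]
The efficiency function $\lambda_0$ is determined by the link and the variance function, and we always assume it to be positive and continuous. Let the design space be a nondegenerate solid ellipsoid. An affine change of the factors brings the model into the form
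\begin{equation}\label{glm}
f(x)=\sqrt{\lambda(t)}\,(1,x^\top)^\top,\qquad x=(t,v)\in\B_q,\quad v\in\R^{q-1},
\end{equation}
where $\lambda(t)=\lambda_0(b_0+b_1t)$ for some constants $b_0,b_1$. Substituting $v=\sqrt{1-t^2}\,z$ gives \eqref{model} with $p=2$, $n=q-1$, $u=t\in[-1,1]$ and
\[
g(t)=\sqrt{\lambda(t)}\,(1,t)^\top,\qquad \rho^2(t)=\lambda(t)(1-t^2).
\]
\end{example}

\begin{theorem}\label{thm:main}
In model \eqref{model}, for every $0<\eps\le1/2$, every design has an $\eps$-substitute with at most
\[
k+Cp^2\log^2(1/\eps)
\]
support points. In particular, $k+4C\log^2(1/\eps)$ points suffice in model \eqref{glm}, for all $q$ and all $\lambda$.
\end{theorem}

So, at a given accuracy, each further factor adds one point to the bound. The theorem requires no smoothness of $g$ or $\rho$. The next result shows that the square of the logarithm cannot be avoided.

\begin{theorem}\label{thm:sharp}
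For every $q\ge2$ there is a polynomial $\lambda$, positive on $[-1,1]$, for which model \eqref{glm} satisfies
\[
\Delta(2q-2)\ge e^{-C\sqrt q}.
\]
\end{theorem}

For $q=r+3$ we have $2q-2=k+r$. The two theorems therefore determine the value of $r$ additional points.

\begin{corollary}
Let $\Delta^*(r)$ be the supremum of $\Delta(k+r)$ over all models \eqref{glm}, with $q$ and $\lambda$ both varying. Then
\[
e^{-C\sqrt r}\le\Delta^*(r)\le2e^{-c\sqrt r},\qquad r=1,2,\dots
\]
\end{corollary}

The efficiency function in Theorem \ref{thm:sharp} is constructed for the purpose and depends on $q$. We do not claim that this rate is attained by any one classical link.

\section{Saturated designs}\label{sec3}

If there are many factors, the additional points of Theorem \ref{thm:main} can be removed at a cost of order $1/q$ each. This step needs a mild condition on the model.

\begin{theorem}\label{thm:sat}
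Consider model \eqref{glm} with $q\ge2$. Every design has an $\eps$-substitute with at most $k=q+1$ support points in each of the following cases.
\begin{description}
\item[(a)] $\log\lambda$ is concave, and $\eps=Cq^{-1}\log^2q$.
\item[(b)] $\log\lambda$ is Lipschitz on $[-1,1]$ with constant $K$, and $\eps=Ce^{4K}q^{-1}\log^2q$.
\end{description}
\end{theorem}

Log-concavity is preserved by affine substitutions. If $\lambda_0$ in Example \ref{ex1} is log-concave, the bound in (a) is therefore uniform over all parameter values and all ellipsoids. For the general model it suffices that the conditional design regions have comparable radii.

\begin{theorem}\label{thm:cyl}
Consider model \eqref{model} with $n\ge2$ and $0<\sup\rho^2\le\kappa\inf\rho^2$ for some finite $\kappa$. Every design has an $\eps$-substitute with at most $k$ support points, where $\eps=C\kappa p^2n^{-1}\log^2n$.
\end{theorem}

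The loss in Theorem \ref{thm:sat} cannot be replaced by zero, or even by $o(1/q)$.

\begin{theorem}\label{thm:logit}
Fix $b>0$ and consider the logit model on $\B_q$ with $\theta_0=0$ and $|\theta|=b$, that is, \eqref{glm} with $\lambda(t)=e^{bt}/(1+e^{bt})^2$. Then
\[
\liminf_{q\to\infty}\,q\,\Delta(q+1)>0 .
\]
\end{theorem}

We do not know whether the factor $\log^2q$ in Theorem \ref{thm:sat} is necessary.

\section{Some applications}\label{sec4}

\subsection{Binary and count responses}

For the Poisson model with log link, the logit model and the complementary log-log model, $1/\lambda_0(s)$ equals
\[
e^{-s},\qquad 2+e^{s}+e^{-s},\qquad \sum_{j\ge1}e^{(j-2)s}/j!\,,
\]
respectively. For the probit model it is the product of the Mills ratios at $s$ and $-s$, that is,
\[
\int_0^\infty\!\!\int_0^\infty e^{s(a-b)}e^{-(a^2+b^2)/2}\,da\,db .
\]
Each of these functions is a positive mixture of exponentials and hence log-convex. We may thus apply Theorem \ref{thm:sat}(a) to an optimal design.

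\begin{corollary}
Consider any of these four first-order models with $q\ge2$ factors on an ellipsoid. For every parameter value and every information function $\phi$ there is a saturated design with local $\phi$-efficiency at least $1-Cq^{-1}\log^2q$.
\end{corollary}

On $k$ given points, equal weights maximize the determinant. For the $D$-criterion the bound is therefore achieved by an exact design with only $q+1$ observations.

\subsection{Exponential regression with many factors}

Dette, Liu and Yue (2022) discuss the regression function $\theta_0\exp(\theta^\top x)$ for two factors on a rectangle. For any number of factors and $\theta_0\ne0$, its gradient is a nonsingular linear image of $e^{\theta^\top x}(1,x^\top)^\top$. On an ellipsoid, Theorems \ref{thm:main} and \ref{thm:sat}(a) hold for every $\theta$. On a cube both conclusions fail.

\begin{theorem}\label{thm:cube}
Let $f(x)=e^{-(x_1+\dots+x_q)/4}(1,x^\top)^\top$ on $[0,1]^q$, which is also the Poisson model with all slopes equal to $-1/2$. Let $\xi$ be uniform on the vertices having exactly two nonzero coordinates. If $1/q\le\eps\le1/300$, then every $\eps$-substitute for $\xi$ has at least $q/(13200\,\eps)$ support points.
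\end{theorem}

Consequently, for every fixed $A\ge1$, the loss $\Delta(Ak)$ in this model stays away from zero as $q\to\infty$. On the ball inscribed in the same cube, $\Delta(k)$ tends to zero.

\subsection{Models with further factors}

Consider a regression function $\mu(u,\gamma)+\theta^\top z$ with homoscedastic normal errors, where $\mu$ is differentiable in $\gamma\in\R^p$ and $z\in\B_n$. This is model \eqref{model} with $g=\nabla_\gamma\mu$ and $\rho\equiv1$. By Theorem \ref{thm:cyl}, saturated designs are asymptotically complete whenever $p=o(\sqrt n/\log n)$. This holds however badly the de la Garza phenomenon fails for $\mu$ itself.

Theorem \ref{thm:main} also covers generalized linear models with predictor $h^\top(u')\gamma+\theta^\top x$. Here $x$ ranges over an ellipsoid, and $u'$ independently ranges over an arbitrary set of qualitative or quantitative settings. One argues as in Example \ref{ex1}, with $u=(u',t)$ and $p=\dim\gamma+1$.

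\section{Appendix: proofs}\label{sec5}

\subsection{Preliminaries}

We use two standard facts. By Carath\'eodory's theorem, nonnegative weights on a finite set can be replaced by nonnegative weights of which at most $d$ are nonzero, without changing the weighted sums of $d$ given functions. By a special case of a theorem of Horn (1954), every real symmetric matrix is orthogonally similar to a matrix with constant diagonal. The second fact yields the following decomposition of Sturm and Zhang (2003).

\begin{lemma}\label{lem:ball}
Let $y\in\R^n$ and $R\in\mathrm{NND}(n)$ satisfy $|y|^2+\tr R\le\rho^2$. Then some probability measure on $\rho\B_n$ with at most $1+\rank R$ atoms has mean $y$ and covariance matrix $R$.
\end{lemma}

\begin{proof}
Write
\[
\begin{pmatrix}1&y^\top\\ y&yy^\top+R\end{pmatrix}=FF^\top,
\]
where $F$ has $1+\rank R$ linearly independent columns. The matrix $F^\top\diag(\rho^2,-I_n)F$ has nonnegative trace. After multiplying $F$ on the right by an orthogonal matrix, we may assume that its diagonal is constant. Each column $(a_j,b_j^\top)^\top$ of $F$ then satisfies $|b_j|\le\rho|a_j|$, and $a_j\neq0$ because the column is nonzero. Put weight $a_j^2$ at $b_j/a_j$.
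\end{proof}

In model \eqref{model}, a \emph{scheme} $\Sigma$ consists of a matrix $R\in\mathrm{NND}(n)$ and $L$ \emph{levels} $(u_l,\omega_l,y_l)$, with $u_l\in\mathcal U$, weights $\omega_l>0$ and means $y_l\in\R^n$. The $u_l$ need not be distinct. Put $g_l=g(u_l)$, $\rho_l=\rho(u_l)$, $[R]=\diag(0_{p\times p},R)$ and
\[
H(\omega,y)=\sum_l\omega_l\binom{g_l}{y_l}\binom{g_l}{y_l}^{\!\top},\qquad M(\Sigma)=H(\omega,y)+[R].
\]
The \emph{mass} of $\Sigma$ is $\sum_l\omega_l$, and the \emph{slack} of level $l$ is $s_l=\omega_l(\rho_l^2-|y_l|^2)$. The scheme is \emph{feasible} if all $s_l\ge0$ and $\sum_ls_l\ge\tr R$. A finitely supported positive measure \emph{realizes} $\Sigma$ if it has the same mass and its information matrix is $M(\Sigma)$.

\begin{lemma}\label{lem:real}
Let $\Sigma$ be a feasible scheme with $L$ levels.
\begin{description}
\item[(a)] $\Sigma$ is realized by a measure with at most $n+2L-1$ atoms.
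\item[(b)] $\Sigma$ is realized by a measure with at most $k$ atoms if, for some $\tau>0$,
\begin{equation}\label{room}
n\ge6L,\qquad \tau\ge\frac4n\sum_l\omega_l\rho_l^2,\qquad \min_ls_l\ge\tau,\qquad \sum_l(s_l-\tau)\ge\tr R .
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
Suppose that $R=\sum_lR_l$ with $R_l\in\mathrm{NND}(n)$ and $\tr R_l\le s_l$. At level $l$ apply Lemma \ref{lem:ball} with mean $y_l$, covariance $R_l/\omega_l$ and radius $\rho_l$. Write its atoms as $\rho_lz$ with $z\in\B_n$, and multiply their weights by $\omega_l$. The points $(u_l,z)$ so obtained realize $\Sigma$, and their number is at most
\begin{equation}\label{count}
L+\sum_l\rank R_l .
\end{equation}

(a) Let $R=\sum_j\gamma_je_je_j^\top$ be a spectral decomposition. Cut $[0,\tr R]$ into consecutive intervals of lengths $\gamma_j$, and $[0,\sum_ls_l]$ into consecutive intervals of lengths $s_l$. Let $\gamma_{jl}$ be the lengths of their intersections. At most $n+L-1$ of these are positive, so $R_l=\sum_j\gamma_{jl}e_je_j^\top$ gives the assertion.

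(b) We move the means so that they absorb part of the rank of $R$. Let $G$ and $Y$ be the matrices with columns $\sqrt{\omega_l}\,g_l$ and $\sqrt{\omega_l}\,y_l$. The blocks of $M(\Sigma)$ are $GG^\top$, $YG^\top$ and $YY^\top+R$. Let the columns of $P\in\R^{L\times d}$ be an orthonormal basis of the kernel of $G$, so that $L-p\le d\le L$. (If $d=0$, the means will stay unchanged.) Put
\[
T=YPP^\top Y^\top+R .
\]
Feasibility gives $\tr T\le\sum_l\omega_l\rho_l^2\le n\tau/4$. Since $(YP)(YP)^\top\le T$, we can write $YP=T^{1/2}W_0$ with $W_0^\top W_0\le I_d$.

The eigenvectors of $T$ with eigenvalues at most $\tau/2$ span a space of dimension at least $n/2$. Let $E$ consist of the vectors in this space that are orthogonal to all columns of $W_0$ and of $T^{1/2}Y$. Then $\dim E\ge n/2-2L\ge d$. We can therefore choose $W_1\in\R^{n\times d}$ with columns in $E$ and $W_1^\top W_1=I_d-W_0^\top W_0$. The matrix $W=W_0+W_1$ has orthonormal columns. Define
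\[
Z=T^{1/2}W_1P^\top,\qquad Y'=Y+Z,\qquad R'=T^{1/2}(I_n-WW^\top)T^{1/2}.
\]
We have $ZG^\top=0$. From $Y'=Y(I_L-PP^\top)+T^{1/2}WP^\top$ we also obtain
\[
Y'Y'^\top+R'=Y(I_L-PP^\top)Y^\top+T=YY^\top+R .
\]
Hence replacing $(Y,R)$ by $(Y',R')$ does not change $M(\Sigma)$. Moreover $Y^\top Z=0$, and every column of $Z$ has squared length at most $\tau/2$. So the new slacks satisfy $s_l'\ge s_l-\tau/2\ge0$, and $\tr R'\le\tr R$.

As $\rank R'\le n-d$, we can write $R'=FF^\top$ with $n-d$ columns. By Horn's theorem these may be taken to have the same squared length $\tr R'/(n-d)\le\tau/2$. Distribute the columns among the levels, keeping the total squared length at level $l$ at most $s_l'$. If some column fitted nowhere, each level $l$ would already hold more than $s_l'-\tau/2\ge s_l-\tau$. By \eqref{room} the total would exceed $\tr R\ge\tr R'$, which is impossible. Thus all columns are placed, and \eqref{count} is at most $L+n-d\le p+n=k$.
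\end{proof}

For Theorems \ref{thm:sharp} and \ref{thm:logit} we need a quantitative form of the usual duality argument. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:dual}
Let $N\ge\nu I_k$ with $\nu>0$. Suppose that $\psi=1-f^\top Nf$ is nonnegative on $\mathcal X$ and vanishes on the support of $\xi$. Then every $\eps$-substitute $\eta$ for $\xi$ satisfies
\[
\int\psi\,d\eta\le\eps,\qquad \|M(\eta)-M(\xi)\|_F\le2\eps/\nu .
\]
\end{lemma}

\begin{proof}
We have $\tr(NM(\xi))=1$, so $\tr M(\xi)\le1/\nu$. The matrix $D=M(\eta)-(1-\eps)M(\xi)$ is nonnegative definite, and $0\le\nu\tr D\le\tr(ND)=\eps-\int\psi\,d\eta$. Now use $M(\eta)-M(\xi)=D-\eps M(\xi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The theorem follows from Lemma \ref{lem:real}(a) and the next result.

\begin{proposition}\label{prop}
Let $\xi$ be a design for model \eqref{model} and let $0<\eps\le1/2$. There is a feasible scheme $\Sigma$ of mass one with $L\le Cp^2\log^2(1/\eps)$ levels such that $M(\Sigma)\ge(1-\eps)M(\xi)$. It uses only values of $u$ that occur in the support of $\xi$.
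\end{proposition}

\begin{proof}
Let $\xi$ have weights $w_i>0$ at the points $(u_i,z_i)$. Put $y_i^0=\rho_iz_i$, so that $M(\xi)=H(w,y^0)$. If all $\rho_i$ vanish, apply Carath\'eodory's theorem to the constant $1$ and the entries of $g_ig_i^\top$. Otherwise we multiply $\rho$ by a constant and assume $\sum_iw_i\rho_i^2=1$. Put $\delta=\eps/10$ and $\|y\|_w^2=\sum_iw_i|y_i|^2$.

\medskip\noindent\emph{Step 1: choice of the means.}
Let $S=\sum_iw_iy_i^0y_i^{0\top}+(\delta/n)I_n$, so that $\tr S\le1+\delta$. Let $y=(y_i)$ minimize
\[
\Phi(y)=\sum_iw_i\big\{\delta^2|y_i|^2+(|y_i|-\rho_i)_+^2\big\}
\]
subject to
\[
\sum_iw_iy_ig_i^\top=\sum_iw_iy_i^0g_i^\top,\qquad \sum_iw_iy_iy_i^\top\le S .
\]
The constraint set is compact and contains $y^0$. From $\Phi(y)\le\Phi(y^0)\le\delta^2$ we get
\begin{equation}\label{small}
\|y\|_w\le1,\qquad \sum_iw_i(|y_i|-\rho_i)_+^2\le\delta^2 .
\end{equation}
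With $R_0=S-\sum_iw_iy_iy_i^\top\in\mathrm{NND}(n)$ we have
\begin{equation}\label{first}
M(\xi)\le H(w,y)+[R_0],\qquad \tr R_0\le1+\delta-\|y\|_w^2 .
\end{equation}

The function $\Phi$ is convex and continuously differentiable. The first constraint is affine. The second is convex in the Loewner ordering and holds strictly at $y^0$. Thus Slater's condition holds, and the Karush--Kuhn--Tucker conditions are necessary (Boyd and Vandenberghe, 2004, Section 5.9). They provide $\Lambda\in\R^{n\times p}$ and $D\in\mathrm{NND}(n)$ such that
\begin{equation}\label{sylv}
(\mu_iI_n+D)y_i=\Lambda g_i,\qquad \mu_i=\delta^2+(1-\rho_i/|y_i|)_+\in[\delta^2,2],
\end{equation}
where we set $\mu_i=\delta^2$ if $y_i=0$.

\medskip\noindent\emph{Step 2: rational approximation.}
On $[a/2,2a]$ we have $|\mu-a|/(\mu+a)\le1/3$. Cover $[\delta^2,2]$ by $O(\log(1/\delta))$ such intervals and repeat each $a$ exactly $\lceil\log_3(1/\delta)\rceil$ times. This gives positive numbers $a_1,\dots,a_J$, with $J\le C\log^2(1/\delta)$, for which
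\[
\chi(\mu)=\frac{\prod_j(\mu-a_j)}{\pi(\mu)},\qquad \pi(\mu)=\prod_j(\mu+a_j),
\]
satisfies $|\chi|\le\delta$ on $[\delta^2,2]$ and $|\chi|\le1$ on $[0,\infty)$. Define
\[
\tilde y_i=y_i-\chi(\mu_i)\chi(D)y_i ,
\]
and let $\hat y_i$ be the point of $\rho_i\B_n$ nearest to $\tilde y_i$. By \eqref{small},
\begin{equation}\label{close}
\|y-\tilde y\|_w\le\delta,\qquad \|\tilde y-\hat y\|_w\le2\delta .
\end{equation}

For $\gamma\ge0$ the polynomial $\pi(\mu)-\chi(\gamma)\prod_j(\mu-a_j)$ vanishes at $\mu=-\gamma$. It therefore equals $(\mu+\gamma)P_\gamma(\mu)$, where $\deg P_\gamma<J$. If $De=\gamma e$, then \eqref{sylv} yields
\[
e^\top\tilde y_i=\frac{1-\chi(\mu_i)\chi(\gamma)}{\mu_i+\gamma}\,e^\top\Lambda g_i=\frac{P_\gamma(\mu_i)}{\pi(\mu_i)}\,e^\top\Lambda g_i .
\]
So every coordinate of $\tilde y_i$, viewed as a function of $i$, lies in the span of the functions $g_{ia}\mu_i^j/\pi(\mu_i)$ with $1\le a\le p$ and $0\le j\le J$. The coordinates $g_{ia}$ of $g_i$ lie in this span as well. All products of two such coordinates lie in the span of
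\begin{equation}\label{span}
g_{ia}g_{ib}\,\mu_i^j/\pi(\mu_i)^2,\qquad 1\le a\le b\le p,\quad 0\le j\le2J .
\end{equation}
The number of these functions does not depend on $n$.

\medskip\noindent\emph{Step 3: removal of levels.}
Apply Carath\'eodory's theorem to the functions \eqref{span} together with $1$, $\rho_i^2$ and $|\tilde y_i-\hat y_i|^2$. We obtain weights $\omega_i\ge0$, of which at most $(2J+1)p(p+1)/2+3$ are positive, with
\[
H(\omega,\tilde y)=H(w,\tilde y),\qquad \sum_i\omega_i=\sum_i\omega_i\rho_i^2=1,\qquad \|\tilde y-\hat y\|_\omega\le2\delta .
\]

\medskip\noindent\emph{Step 4: feasibility.}
For vectors $a,b$ and $\gamma>0$ we have $(a+b)(a+b)^\top\le(1+\gamma)(aa^\top+bb^\top/\gamma)$. Using this with $\gamma=\delta$ and $\gamma=2\delta$ gives
\[
H(w,y)\le(1+\delta)\{H(w,\tilde y)+[R_1]\},\qquad H(\omega,\tilde y)\le(1+2\delta)\{H(\omega,\hat y)+[R_2]\},
\]
where $R_1,R_2\in\mathrm{NND}(n)$, $\tr R_1\le\delta$ and $\tr R_2\le2\delta$. With $R=R_0+R_1+R_2$, it follows from \eqref{first} that
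\[
M(\xi)\le(1+\delta)(1+2\delta)\{H(\omega,\hat y)+[R]\}.
\]
By \eqref{small}, \eqref{close} and Step 3, $\|\hat y\|_\omega^2\le\|\tilde y\|_\omega^2=\|\tilde y\|_w^2\le\|y\|_w^2+3\delta$. Hence $\|\hat y\|_\omega^2+\tr R\le1+7\delta$. The levels $(u_i,\omega_i,\hat y_i)$ with $\omega_i>0$ thus have nonnegative slacks with sum $1-\|\hat y\|_\omega^2\ge\tr R-7\delta$.

Some index $i$ has $\rho_i\ge1$. Adding the level $(u_i,7\delta,0)$ makes the scheme feasible and can only increase its matrix. Finally divide all weights and $R$ by $1+7\delta$. The assertion follows because $\{(1+\delta)(1+2\delta)(1+7\delta)\}^{-1}\ge e^{-10\delta}\ge1-\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $n=q-1$ and $h=n^{-1/2}$. We call a quantity \emph{moderate} if its modulus is at most $e^{C\sqrt n}$. Put $\mu_i=e^{ih}$ for $0\le i\le2n$, and $c_j=\mu_{2j}$ for $1\le j\le n$. Define
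\[
\zeta_i=\Big(\frac1{\mu_i+c_j}\Big)_{j=1}^n,\qquad t_i=\frac{1-|\zeta_i|^2}{1+|\zeta_i|^2},\qquad x_i=\big(t_i,(1+t_i)\zeta_i\big).
\]
These are $2n+1$ distinct points of the unit sphere, and $1+t_i\ge2/(n+1)$. Let $\xi$ be uniform on them, and let $d(x)=\min_i|x-x_i|$.

\medskip\noindent\emph{Step 1: quadratic polynomials separating the points.}
The rational function
\[
\ell_i(\mu)=A_i\frac{\prod_{l\ne i}(\mu-\mu_l)}{\prod_j(\mu+c_j)^2},\qquad A_i=\frac{\prod_j(\mu_i+c_j)^2}{\prod_{l\ne i}(\mu_i-\mu_l)},
\]
equals $1$ at $\mu_i$ and $0$ at the other $\mu_l$. Its partial fraction expansion is $A_i+\sum_j\{A_{ij}'(\mu+c_j)^{-1}+A_{ij}''(\mu+c_j)^{-2}\}$, where
\[
A_{ij}''=A_i\frac{\prod_{l\ne i}(c_j+\mu_l)}{\prod_{j'\ne j}(c_{j'}-c_j)^2},\qquad
A_{ij}'=-A_{ij}''\Big\{\sum_{l\ne i}\frac1{c_j+\mu_l}+\sum_{j'\ne j}\frac2{c_{j'}-c_j}\Big\}.
\]
These coefficients are moderate. To see this, note that
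\[
|\mu_a\pm\mu_l|=\max(\mu_a,\mu_l)(1\pm e^{-|a-l|h}),\qquad \sum_{l\ge1}|\log(1\pm e^{-lh})|\le\frac{\pi^2}{6h}.
\]
A single maximum lies in $[1,e^{2\sqrt n}]$, and replacing $\mu_{2j-1}$ by $c_j$ changes it by a factor of at most $e^h$. Put $\Pi(s)=\prod_j\max(s,c_j)^2$. Both products in $A_i$ then have modulus $\Pi(\mu_i)e^{O(\sqrt n)}$, and both products in $A_{ij}''/A_i$ equal $\Pi(c_j)e^{O(\sqrt n)}$. For $A_{ij}'$ use in addition $|c_{j'}-c_j|\ge2h$.

Consequently the polynomial
\[
P_i(t,v)=A_i(1+t)^2+\sum_j\big\{A_{ij}'(1+t)v_j+A_{ij}''v_j^2\big\}
\]
has moderate coefficients, and $P_i(x_l)=(1+t_l)^2\ell_i(\mu_l)$ vanishes for $l\ne i$.

\medskip\noindent\emph{Step 2: the efficiency function.}
With $K=1+c_n+\sqrt{2n}$ let
\[
Q(x)=K(1+|x|^2)+\sum_j\big\{2(1+t)v_j-c_jv_j^2\big\}=(1,x^\top)N(1,x^\top)^\top .
\]
The choice of $K$ ensures $N\ge I_k$. For $x=(t_i,v)\in\B_q$, completing squares gives
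\[
Q(x_i)-Q(x)=\sum_j(\mu_i+c_j)\Big(v_j-\frac{1+t_i}{\mu_i+c_j}\Big)^2+(K+\mu_i)(1-|x|^2)\ge d(x)^2 .
\]
Define $\lambda$ by
\[
1/\lambda(t)=\max\{Q(x)+d(x)^2:\ x=(t,v)\in\B_q\}.
\]
Then $\lambda$ is continuous, $0<\lambda\le1$, $1/\lambda$ is moderate, and $\lambda(t_i)Q(x_i)=1$. So Lemma \ref{lem:dual} applies with $\nu=1$ and $\psi=1-\lambda Q\ge\lambda d^2$.

\medskip\noindent\emph{Step 3: the loss.}
Let $\eta$ be an $\eps$-substitute for $\xi$ with at most $2n$ points, where $\eps\le1$. Assign to each support point a nearest $x_l$. Some $x_i$ is never chosen, and so $|P_i|\le e^{C\sqrt n}d$ on the support of $\eta$. Lemma \ref{lem:dual} and the Cauchy--Schwarz inequality give
\[
\Big|\int\lambda P_i\,d\eta\Big|\le e^{C\sqrt n}\sqrt\eps,\qquad \Big|\int\lambda P_i\,d\eta-\int\lambda P_i\,d\xi\Big|\le e^{C\sqrt n}\eps .
\]
The second bound holds because $\int\lambda P_i\,d\eta$ is a linear function of $M(\eta)$ with moderate coefficients. But $\int\lambda P_i\,d\xi=\lambda(t_i)(1+t_i)^2/(2n+1)$ has a moderate reciprocal. Hence $\eps\ge e^{-C\sqrt n}$.

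Finally choose a polynomial $\tilde\lambda$ with $(1-\gamma)\lambda\le\tilde\lambda\le\lambda$ on $[-1,1]$. An $\eps$-substitute under $\tilde\lambda$ is an $(\eps+\gamma)$-substitute under $\lambda$. Taking $\gamma$ to be half the bound just obtained completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:sat} and \ref{thm:cyl}}

Put $\bar\rho=\sup\rho$ and $\tau=8\bar\rho^2/n$. The second condition in \eqref{room} then holds for every scheme of mass at most $2$. We start from the scheme of Proposition \ref{prop}, with $L$ levels and loss $\eps_0$. We enlarge its matrix and its slacks until \eqref{room} holds, at the cost of additional mass at most $\gamma$. If $\gamma\le1$, Lemma \ref{lem:real}(b) and normalization give a saturated $(\eps_0+\gamma)$-substitute. If $\gamma>1$, every design is such a substitute.

\begin{proof}[Proof of Theorem \ref{thm:cyl}]
Take $\eps_0=1/n$ and $b=8\kappa/n$. Replace $\omega_l$, $y_l$ and $R$ by
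\[
\omega_l+b,\qquad \frac{\omega_l}{\omega_l+b}\,y_l,\qquad R+\sum_l\frac{b\omega_l}{\omega_l+b}\,y_ly_l^\top .
\]
This adds $b\sum_lg_lg_l^\top$ to the upper left block of $M(\Sigma)$ and preserves the other blocks. The slack $s_l$ grows by $b\rho_l^2\ge\tau$ plus the trace of the $l$th term added to $R$. The additional mass is $\gamma=8\kappa L/n$. If $\gamma\le1$, then $n\ge6L$ and \eqref{room} holds. Since $L\le Cp^2\log^2n$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Here $\rho$ vanishes at $t=\pm1$, so the levels have to be moved. Let $t_*$ maximize $\lambda(t)(1-t^2)$ and put $x_*=(t_*,0)$. For $x=(t,v)\in\B_q$ and $a\ge0$, let $x_a=(x+ax_*)/(1+a)$ and let $t_a$ be its first coordinate. The Cauchy--Schwarz inequality applied to $(1,x^\top)=(1+a)(1,x_a^\top)-a(1,x_*^\top)$ gives
\begin{equation}\label{shift}
f(x)f^\top(x)\le\alpha f(x_a)f^\top(x_a)+\beta f(x_*)f^\top(x_*),
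\end{equation}
where
\[
\alpha=(1+2a)(1+a)\frac{\lambda(t)}{\lambda(t_a)},\qquad \beta=(1+2a)a\frac{\lambda(t)}{\lambda(t_*)} .
\]

We claim that all support points of the given design may be assumed to satisfy
\begin{equation}\label{reg}
\kappa^{-1}\le\lambda(t)/\lambda(t_*)\le\kappa,\qquad \lambda(t)\le\kappa^a\lambda(t_a)\quad\text{for all }a\ge0 .
\end{equation}
In case (b) this is immediate with $\kappa=e^{2K}$. In case (a) take $\kappa=e^4$ and write $r=\lambda(t)/\lambda(t_*)$. Log-concavity means that
\begin{equation}\label{lc}
\lambda(t_a)\ge r^{1/(1+a)}\lambda(t_*).
\end{equation}
For $a=1$ we also have $1-t_a^2\ge(1-t_*^2)/2$, so the maximality of $t_*$ forces $r\le4$. Together with \eqref{lc} this gives both upper bounds in \eqref{reg}. If $r<e^{-4}$, choose $a>0$ with $\lambda(t_a)=e^{-4}\lambda(t_*)$. Then \eqref{lc} yields $r\le e^{-4(1+a)}$, and hence $\alpha+\beta\le(1+2a)^2e^{-4a}\le1$. By \eqref{shift} the weight of $x$ can be moved to $x_a$ and $x_*$ without loss. Both points satisfy \eqref{reg}, which proves the claim.

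Now apply Proposition \ref{prop} with $\eps_0=1/q$. All levels inherit \eqref{reg}, and $L\le C\log^2q$. A level with nonnegative slack amounts to a weight $\omega$ and a point $x=(t,v)\in\B_q$, with mean $y=\sqrt{\lambda(t)}\,v$. It contributes $\omega f(x)f^\top(x)$ to $M(\Sigma)$ and has slack $s=\omega\lambda(t)(1-|x|^2)$.

Put $b=8\kappa/n$ and raise every weight that is smaller than $b$ to $b$. This adds mass at most $bL$ and decreases neither the matrix nor the slacks. Next replace each level $(x,\omega)$ by the two levels $(x_a,\alpha\omega)$ and $(x_*,\beta\omega)$, where $a=b/\omega\le1$. By \eqref{shift} the matrix does not decrease. Concavity gives
\[
(1+a)(1-|x_a|^2)\ge1-|x|^2+a(1-t_*^2),
\]
and $\omega a\lambda(t)(1-t_*^2)\ge b\bar\rho^2/\kappa=\tau$. The two new slacks are therefore at least $s+\tau$ and $\tau$, respectively.

By \eqref{reg} and convexity in $a\in[0,1]$,
\[
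\alpha+\beta\le(1+2a)(1+a)\kappa^a+(1+2a)a\kappa\le1+9\kappa a .
\]
The total additional mass is thus at most $10\kappa bL=80\kappa^2L/n=:\gamma$. If $\gamma\le1$, the new scheme, which has $2L$ levels and the same $R$, satisfies \eqref{room}. The loss is at most $1/q+80\kappa^2L/(q-1)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:logit}}

In this proof constants may depend on $b$, but not on $n=q-1$. We have $1/\lambda(t)=\Gamma(t^2)$, where $\Gamma(s)=2+2\cosh(b\sqrt s)$ satisfies $\Gamma''\ge b^4/6$ for $s\ge0$. Fix $t_0\in(0,1)$ so small that the tangent $A+Bs$ to $\Gamma$ at $s=t_0^2$ has $A>0$. Clearly $B>0$. For $N=\diag(A/2,A/2+B,A/2,\dots,A/2)$ we obtain
\[
\psi(x)=1-f^\top(x)Nf(x)=\lambda(t)\Big\{\Gamma(t^2)-A-Bt^2+\frac A2(1-|x|^2)\Big\}\ge c\,d(x),
\]
where now $d(x)=(t^2-t_0^2)^2+1-|x|^2$. Moreover $\psi$ vanishes wherever $d$ does.

Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$. The design $\xi$ spreads total weight $1/(2n)$ evenly over the points $(t_0,\pm(1-t_0^2)^{1/2}e_j)$, and the remaining weight evenly over the points $(-t_0,\pm(1-t_0^2)^{1/2}e_j)$. Pass from $f$ to
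\[
F(x)=\sqrt{\frac{\lambda(t)}{\lambda(t_0)}}\,\Big(\frac{t_0-t}{2t_0},\ \frac{t_0+t}{2t_0},\ \frac{v^\top}{\sqrt{1-t_0^2}}\Big)^{\!\top}.
\]
This linear transformation and its inverse have spectral norms bounded in $n$. Since $\lambda$ is even, the information matrix becomes
\[
M(\xi)=\diag\Big(1-\frac1{2n},\ \frac1{2n},\ \frac1nI_n\Big).
\]

Suppose that the assertion fails. Along a sequence $n\to\infty$ there are then saturated $o(1/n)$-substitutes $\eta$ for $\xi$, with weights $w_i$ at points $x_i=(t_i,v_i)$. Lemma \ref{lem:dual} gives
\begin{equation}\label{near}
\sum_iw_id(x_i)=o(1/n),\qquad \|M(\eta)-M(\xi)\|_F=o(1/n).
\end{equation}
As $M(\xi)\ge I_k/(2n)$, the matrix $M(\eta)$ lies between $(1-o(1))M(\xi)$ and $(1+o(1))M(\xi)$. In particular $\eta$ has exactly $k$ points, with linearly independent regression vectors. Therefore, uniformly in $i$,
\begin{equation}\label{lev}
1/w_i=F^\top(x_i)M^{-1}(\eta)F(x_i)=(1+o(1))F^\top(x_i)M^{-1}(\xi)F(x_i)=O(n).
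\end{equation}
By \eqref{near} it follows that $\max_id(x_i)\to0$.

For the points with $t_i>0$ we thus have $t_i\to t_0$ and $|v_i|^2\to1-t_0^2$, uniformly. Hence $F_2(x_i)\to1$, and \eqref{lev} gives $w_i=(1+o(1))/(3n)$. For $t_i\le0$ we have $F_2(x_i)^2=O(d(x_i))$. Comparing the second diagonal entries in \eqref{near} yields
\[
\#\{i:t_i>0\}\cdot\frac{1+o(1)}{3n}=\frac1{2n}+o(1/n).
\]
A sequence of integers would then converge to $3/2$, which is impossible. \qed

\subsection{Proof of Theorem \ref{thm:cube}}

Write $s=x_1+\dots+x_q$ and $B(\eta)=\frac12\int e^{1-s/2}xx^\top\,\eta(dx)$, which is a fixed multiple of the lower right block of $M(\eta)$. We have
\[
B(\xi)=\frac{(q-2)I_q+\mathbf 1\mathbf 1^\top}{q(q-1)} .
\]
Let $\eta$ be an $\eps$-substitute for $\xi$, and put $B=B(\eta)$ and $\gamma=3\eps\le1/100$. Since $\eps\ge1/q$, the matrix $D=B-(1-\gamma)I_q/q$ is nonnegative definite. The function $T(x)=\frac12e^{1-s/2}|x|^2$ is at most $1$ because $|x|^2\le s$. Hence $1-\gamma\le\int T\,d\eta=\tr B\le1$ and $\tr D\le\gamma$.

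Call $x$ \emph{good} if $s\le4$ and at least two coordinates exceed $1/2$. If $s>4$, then $T(x)\le2/e$. If at most one coordinate exceeds $1/2$, then $|x|^2\le(1+s)/2$ and $T(x)\le\sqrt e/2$. Both bounds are below $5/6$, so the good points have total weight at least $1-6\gamma$.

For each good support point fix a pair $\{i,j\}$ of coordinates exceeding $1/2$. If its weight is $w$, it contributes at least $w/(8e)\ge w/22$ to each of $B_{ii}$, $B_{jj}$ and $B_{ij}$. All contributions of all points are nonnegative. The set $\mathcal I=\{i:D_{ii}>100\gamma/q\}$ has at most $q/100$ elements, so $\sum_{i\in\mathcal I}B_{ii}\le1/100+\gamma$. The good points whose pair avoids $\mathcal I$ therefore have total weight at least
\[
1-6\gamma-22(1/100+\gamma)\ge1/2 .
\]
Each of them has weight $w\le22B_{ij}=22D_{ij}\le22\sqrt{D_{ii}D_{jj}}\le2200\gamma/q$. Their number is thus at least $q/(4400\gamma)=q/(13200\,\eps)$. \qed

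\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.} 186, 439--478.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\item Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 1227--1248.
\item Boyd, S. and Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge University Press.
\item de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms} 12, Article 9.
\item de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{Ann. Math. Statist.} 25, 123--130.
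\item Dette, H., Liu, X. and Yue, R.-X. (2022). Design admissibility and de la Garza phenomenon in multifactor experiments. \emph{Ann. Statist.} 50, 1247--1265. Preprint (2020): arXiv:2003.09493.
\item Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
\item Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. \emph{Ann. Statist.} 41, 1260--1267.
\item Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} 76, 620--630.
\item Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.
\item Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley, New York.
\item Radloff, M. and Schwabe, R. (2018a). Locally $D$-optimal designs for non-linear models on the $k$-dimensional ball. arXiv:1806.00275.
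\item Radloff, M. and Schwabe, R. (2018b). Locally $D$-optimal designs for a wider class of non-linear models on the $k$-dimensional ball with applications to logit and probit models. arXiv:1809.08121.
\item Radloff, M. and Schwabe, R. (2023). $D$-optimal and nearly $D$-optimal exact designs for binary response on the ball. arXiv:2301.02859.
\item Sturm, J. F. and Zhang, S. (2003). On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.} 28, 246--267.
\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38, 2499--2524.
\item Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. \emph{Ann. Statist.} 37, 518--541.
\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: a simple extension with profound consequences. \emph{Ann. Statist.} 40, 1665--1681.
\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. \emph{Statist. Sinica} 21, 1415--1430.
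\end{list}

\end{document}
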